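# On alertness and support recovery under directional forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper characterizes the regressors for which directional forgetting discards obsolete data. For bounded regressors, exact measurements, and a positive definite initial memory, the errors of the memory are shown to be asymptotically equivalent to those of the memoryless gradient estimator. Hence every stored error is forgotten if and only if the gradient estimator converges. The result covers the regularized oblique law, discrete-time SIFt-RLS, and the trace-normalized law when the ratio of regressor power to forgetting rate stays in an interval $[a,b]\subset(0,\infty)$. For the last law, convergence of the gradient estimator also drives the spectrum of the memory toward $[a,b]$, however correlated the dictionary is. In that case, with a large learning gain, a suitable sparsity weight, and small approximation error and residual, the $\ell_1$-regularized controller of Ogri et al. identifies the signed support of an $s$-sparse parameter in finite time if $s(b-a)^2<4ab$. A persistently exciting counterexample is constructed whenever $s(b-a)^2>4ab$.

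## I. Introduction

Memory-based adaptive controllers must discard data once the parameters change. Uniform forgetting does so, but it can make the memory regressor (MR) singular in the absence of persistent excitation (PE). Directional forgetting, in the form introduced by Cao and Schwartz [3] and adopted for adaptive control in [4], discounts the MR only along incoming data. Ogri et al. [1] combine a trace-normalized version with an $\ell_1$ penalty to obtain the sparsity-promoting variable-rate directional forgetting (SP-VDF) controller. They prove ultimate boundedness under PE on a fixed subspace. Alertness to parameter changes and support recovery, which motivate the design, are evaluated there by simulation.

Other analyses give bounds and sufficient conditions. Manchola et al. [2] study a regularized oblique law under subspace PE and prove convergence to a ball after a parameter jump. In discrete time, uniform stability is established in [6]. Lai and Bernstein [5] obtain explicit eigenvalue bounds without PE, and sufficient conditions for exponential stability, for their SIFt-RLS algorithm. Convergence without PE has been studied for ordinary least squares [7] and for the gradient estimator [8], [9]. We are not aware of a necessary and sufficient condition on the regressor for any of the directional laws above.

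This paper asks what directional forgetting forgets, and what MR it leaves for the $\ell_1$ penalty to act on. The answer has three parts.

1. For the laws of [2] and [5], and for that of [1] with a power-to-rate ratio in $[a,b]$, the noise-free error trajectories agree with gradient trajectories up to vanishing terms (Theorems 1 and 2). The regressor need only be bounded and the initial MR positive definite. In particular, directional forgetting can retain forever an error that a memory *without* forgetting eliminates (Example 1).
2. When the gradient estimator converges, the limiting spectrum of the MR in [1] lies in $[a,b]$ (Theorem 3). For a constant ratio, the MR tends to a multiple of the identity.
3. In the same setting, the ratio $b/a$ gives a sharp worst-case threshold for closed-loop support recovery at large learning gain and small error (Theorems 4 and 5).

Sign recovery by an $\ell_1$ penalty normally requires an irrepresentable condition on the Gram matrix [11], [12]. That condition can be avoided by preconditioning [13] or reweighting [14], and finite-time identification is known for flows with fixed data [15]. Here the forgetting law itself acts as the preconditioner, which strengthens the ultimate bounds of [1], [10] to exact recovery under the stated hypotheses.

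Several tools are borrowed. The Cayley linearization of $\dot X=A-XAX$ is classical (see [18, Sec. 12.9.3]). A related linear reduction is used in [17] for the anti-windup filter of [16], whose stationary covariance is prescribed by design. Section IV uses a time-varying form of the primal–dual witness of [12] and the Kantorovich inequality.

## II. Problem Formulation

Consider the plant $\dot x=Y(x)\theta+g(x)u+\epsilon(x)$ of [1], where $Y(x)\in\mathbb R^{n\times p}$. On a compact set $\mathbb X$, let $\|Y\|\le\overline Y$ and $\|\epsilon\|\le\bar\epsilon$. The parameter $\theta$ has $s\ge1$ nonzero entries, the smallest of magnitude $\theta_{\min}$, and $\|\theta\|<r_\theta$. With $e=x-x_d$ and $\tilde\theta=\theta-\hat\theta$, the SP-VDF closed loop is

$$\dot e=-Ke+Y(x)\tilde\theta+\epsilon(x),\tag{1}$$

$$\dot{\hat\theta}\in\operatorname{Proj}(\hat\theta,\psi)-k_\theta\lambda\Gamma\operatorname{SGN}(\hat\theta),\qquad \psi=\Gamma Y^\top e+k_\theta\Gamma(\mathcal U-\mathcal Y\hat\theta).\tag{2}$$

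Here $K\succ0$, $\Gamma\succ0$ is diagonal, $k_\theta,\lambda>0$, and $\operatorname{SGN}=\partial\|\cdot\|_1$. The projection [19, App. E] equals $\psi$ when $\|\hat\theta\|<r_\theta$. It also satisfies $(\hat\theta-\vartheta)^\top\Gamma^{-1}(\operatorname{Proj}(\hat\theta,\psi)-\psi)\le0$ whenever $\|\vartheta\|\le r_\theta$.

Integration over a window of length $\Delta_t$ gives the regression $u_f=Y_f\theta+d_f$, where $Y_f(t)=\int_{t-\Delta_t}^tY(x(\tau))\,d\tau$ and $\|d_f\|\le\Delta_t\bar\epsilon$. Let $S=Y_f^\top Y_f$, and call $\operatorname{tr}S$ the *power* of the regressor. For $t\ge t_1$, the memory evolves as

$$\dot{\mathcal Y}=S-\mathcal YY_f^\top WY_f\mathcal Y,\qquad \dot{\mathcal U}=Y_f^\top u_f-\mathcal YY_f^\top WY_f\,\mathcal U,\tag{3}$$

with a symmetric weight $W$. The laws of [1] and [2] correspond, respectively, to

$$W=\frac{\beta(t)}{\operatorname{tr}(S\mathcal Y)}I_n,\tag{4}$$

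$$W=\beta_0\,(Y_f\mathcal YY_f^\top+\varepsilon_0I_n)^{-1},\qquad\beta_0,\varepsilon_0>0.\tag{5}$$

When $Y_f=0$, the weight has no effect, and inequalities on $W$ are required only where $Y_f\ne0$.

**Assumption 1.** The regressor is measurable, $\|Y_f(t)\|\le\overline y_f$ for $t\ge t_1$, and $\mathcal Y(t_1)\succ0$.

**Assumption 2** (used only for (4)). The rate is measurable, $0\le\beta\le\beta_{\max}$, and there are constants $0<a\le b$ such that

$$a\beta(t)\le\operatorname{tr}S(t)\le b\beta(t),\qquad t\ge t_1.\tag{6}$$

Assumption 2 does not restrict the directions of $Y_f$. It holds for a constant positive rate if the power is bounded away from zero, as happens when the dictionary contains a nonzero constant. It holds with $a=b=c$ for every bounded regressor if $\beta=\operatorname{tr}S/c$. Remark 1 treats the variable rate of [1].

Let $\mathcal E=\mathcal U-\mathcal Y\theta$, $P=\mathcal Y^{-1}$, and $\xi=P\mathcal E$. Thus $\xi$ is the error of the least-squares estimate $\mathcal Y^{-1}\mathcal U$ stored in the memory. From (3),

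$$\dot P=-PSP+Y_f^\top WY_f,\qquad\dot\xi=-PS\xi+PY_f^\top d_f.\tag{7}$$

A past parameter change is represented by taking $t_1$ at least one window after the change and allowing $\xi(t_1)\ne0$. We compare the noise-free error system

$$\dot\xi=-PS\xi\tag{8}$$

with the error system of the gradient estimator,

$$\dot\eta=-c^{-1}S\eta,\qquad c>0,\tag{9}$$

whose transition matrix is denoted by $\Psi_c(t,\tau)$.

**Definition 1.** The memory is *alert* if every solution of (8) tends to zero. The regressor is *gradient exciting* (GE) if every solution of (9) with $c=1$ tends to zero.

## III. Alertness of Directional Forgetting

### A. Bounds on the Memory Regressor Without Excitation

For $c>0$, let $Z_c=(\mathcal Y-cI)(\mathcal Y+cI)^{-1}$.

**Lemma 1.** Let $\mathcal Y\succ0$ solve (3) on $[\tau,t]$. If $W\succeq c^{-2}I$ on this interval, then

$$Z_c(t)\preceq\Psi_c(t,\tau)Z_c(\tau)\Psi_c^\top(t,\tau).$$

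If $W\preceq c^{-2}I$, the reverse inequality holds.

*Proof.* We have $\dot Z_c=2c(\mathcal Y+cI)^{-1}\dot{\mathcal Y}(\mathcal Y+cI)^{-1}$. Substituting $2c(\mathcal Y+cI)^{-1}=I-Z_c$ and $2\mathcal Y(\mathcal Y+cI)^{-1}=I+Z_c$ gives

$$\dot Z_c=-\frac1c(SZ_c+Z_cS)-\frac c2(I+Z_c)Y_f^\top(W-c^{-2}I)Y_f(I+Z_c).$$

Both claims follow by variation of constants. ∎

**Lemma 2.** Let Assumption 1 hold. For (4), let Assumption 2 hold. For (5), set $a=\sqrt{\varepsilon_0/\beta_0}$ and let $b$ be the positive root of $\beta_0b^2=\overline y_f^2b+\varepsilon_0$. Define

$$\underline y=\min\{a,\lambda_{\min}(\mathcal Y(t_1))\},\qquad\overline y=\max\{b,\lambda_{\max}(\mathcal Y(t_1))\}.$$

Then $\mathcal Y$ exists on $[t_1,\infty)$, and

$$\underline yI\preceq\mathcal Y\preceq\overline yI,\qquad\overline y^{-2}I\preceq W\preceq\underline y^{-2}I.\tag{10}$$

*Proof.* Take an interval $[t_1,T]$ on which $\mathcal Y\succ0$. Let $m$ and $M$ be the smallest and largest eigenvalues attained there. For (4) and (5), respectively,

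$$\frac{1}{bM}I\preceq W\preceq\frac1{am}I,\qquad\frac{\beta_0}{\overline y_f^2M+\varepsilon_0}I\preceq W\preceq\frac1{a^2}I.\tag{11}$$

If $M>\overline y$, then (11) gives $W\succeq c^{-2}I$ for some $c\in[\overline y,M)$. Since $Z_c(t_1)\preceq0$, Lemma 1 gives $M\le c$, a contradiction. If $m<\underline y$, then $W\preceq c^{-2}I$ for some $c\in(m,\underline y]$, and Lemma 1 gives the contradiction $m\ge c$.

The solution therefore stays in a compact subset of the positive definite cone and extends to all times. The bounds on $W$ follow from (11). ∎

For (4), Lemma 2 is a continuous-time counterpart of [5, Thm. 3]. For (5), the upper bound is that of [2, Thm. 1], while the lower bound removes the subspace PE hypothesis used there.

**Remark 1.** For (4), the lower bound on $\mathcal Y$ uses only the left inequality in (6), and the upper bound uses only the right one. In [1], the rate is $\beta=\max\{\beta_a(\lambda_{\min}(\mathcal Y)),\beta_b(\lambda_{\max}(\mathcal Y))\}$. Both ramps are continuous and nondecreasing, and $\beta_a$ is positive above a threshold $\underline y_1$. Suppose $0<\underline\nu\le\operatorname{tr}S\le\overline\nu$. Then the left inequality holds with $a=\underline\nu/\beta_{\max}$. If $\underline y_1<\underline y$, the right one holds with $b=\overline\nu/\beta_a(\underline y)$.

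### B. Equivalence With the Gradient Estimator

The comparison passes through a class of curves that depends only on the regressor.

**Definition 2.** A locally absolutely continuous curve $w:[t_1,\infty)\to\mathbb R^p$ is *hidden* if $Y_fw\in L^2$ and $\dot w=Y_f^\top v$ for some $v\in L^2$. Two curves are *asymptotic* if their difference tends to zero.

**Theorem 1.** Let Assumption 1 hold, and let $(\mathcal Y,W)$ satisfy (3) and (10), as it does for both laws in Lemma 2. Fix $c>0$.

(i) Every solution of (8) is asymptotic to a hidden curve, and every hidden curve is asymptotic to a solution of (8).

(ii) Every solution of (8) is asymptotic to a solution of (9), and conversely. The initial values may differ.

(iii) The spaces of solutions of (8) and (9) that tend to zero have the same dimension. In particular, the memory is alert if and only if $Y_f$ is GE.

*Proof.* We work in the space of bounded continuous curves modulo those tending to zero, with norm $\limsup_{t\to\infty}\|\cdot\|$. Let $\mathcal D$ be the subspace represented by solutions of (8), and $\mathcal H$ the subspace represented by hidden curves. Boundedness of both kinds of curves follows from (12) below. We show that $\mathcal H\subseteq\mathcal D$ and $\dim\mathcal H\ge\dim\mathcal D$.

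Let $\dot w=Y_f^\top v$, let $\xi$ solve (8), and set $z=\xi-w$. Differentiating and completing two squares gives

$$\begin{aligned}\frac{d}{dt}z^\top\mathcal Yz&=-\|Y_fz\|^2-2(Y_fz)^\top Y_fw-(Y_f\mathcal Yz)^\top W(Y_f\mathcal Yz)-2v^\top Y_f\mathcal Yz\\&\le\|Y_fw\|^2+\overline y^2\|v\|^2.\end{aligned}\tag{12}$$

Taking $w=0$ and $v=0$ shows that $\xi^\top\mathcal Y\xi$ is nonincreasing. If $w$ is hidden, choose the solution with $\xi(\tau)=w(\tau)$. Then

$$\underline y\,\sup_{t\ge\tau}\|\xi(t)-w(t)\|^2\le\int_\tau^\infty\big(\|Y_fw\|^2+\overline y^2\|v\|^2\big)\,dt.$$

The right side vanishes as $\tau\to\infty$, so the class of $w$ lies in the closure of $\mathcal D$. Since $\mathcal D$ is finite dimensional, it is closed. Hence $\mathcal H\subseteq\mathcal D$.

Next, let $\Phi(t)$ be the transition matrix of (8) from $t_1$. The matrix $G=\Phi^\top\mathcal Y\Phi$ decreases to a limit $G_\infty\succeq0$. By (10), $\Phi(t)\xi_0\to0$ exactly when $G_\infty\xi_0=0$. Thus $\dim\mathcal D=\operatorname{rank}G_\infty$.

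For $w_0=G_\infty\xi_0$, define $w=\Phi^{-\top}w_0$. This curve solves the adjoint equation $\dot w=Y_f^\top(Y_fPw)$. Since $0\preceq G_\infty\preceq G$,

$$w^\top Pw=\xi_0^\top G_\infty G^{-1}G_\infty\xi_0\le\xi_0^\top G_\infty\xi_0.$$

On the other hand, (7) gives

$$\frac d{dt}w^\top Pw=\|Y_fPw\|^2+(Y_fw)^\top W(Y_fw).\tag{13}$$

Both terms on the right are therefore integrable. Since $W\succeq\overline y^{-2}I$, the curve $w$ is hidden. By (13), it does not tend to zero unless $w_0=0$. The map $w_0\mapsto w$ thus embeds the range of $G_\infty$ in $\mathcal H$. Hence $\mathcal H=\mathcal D$, which is (i).

The pair $\mathcal Y\equiv cI$, $W\equiv c^{-2}I$ also satisfies (3) and (10), and for this pair (8) is (9). Because $\mathcal H$ depends only on $Y_f$, statement (ii) follows. For every $c$, the vanishing solutions of either system form a space of dimension $p-\dim\mathcal H$, which proves (iii). ∎

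In particular, GE implies $\Psi_c(t,\tau)\to0$ for all $c$ and $\tau$.

**Example 1** (Forgetting can prevent recovery). Let $t_1=1$, $\varphi=t^\alpha$ with $0<\alpha\le1$, and $Y_f=[\cos\varphi\ \ \sin\varphi]$. Then $t^{-1}\int_1^tS\to I/2$. Without forgetting or noise, $\mathcal E$ is constant, so $\xi=O(1/t)$. In contrast, (4) with any constant $\beta>0$, and (5) with any parameters, are alert if and only if $\alpha\ge1/2$.

To see this, let $\omega=[-\sin\varphi\ \ \cos\varphi]^\top$. Then $Y_f\omega=0$ and $\dot\omega=-\dot\varphi Y_f^\top$. For $\alpha<1/2$, the unit curve $\omega$ is hidden, so alertness fails.

For $\alpha\ge1/2$, suppose a solution of (9) with $c=1$ has $\|\eta\|\to\ell>0$. Put $\eta_1=Y_f\eta$ and $\eta_2=\omega^\top\eta$, so that $\dot\varphi\eta_2=\dot\eta_1+\eta_1$. Since $\eta_1\in L^2$ has a bounded derivative, $\eta_1\to0$ and $\eta_2\to\pm\ell$. Multiplying by $\dot\varphi$ and integrating by parts gives

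$$\int_1^t\dot\varphi^2\eta_2=[\dot\varphi\eta_1]_1^t+\int_1^t(\dot\varphi-\ddot\varphi)\eta_1=O\Big(1+\Big(\int_1^t\dot\varphi^2\Big)^{1/2}\Big).$$

This contradicts $\int_1^\infty\dot\varphi^2=\infty$. For $1/2\le\alpha<1$, the regressor is thus GE without being PE.

**Remark 2.** Theorem 1 does not follow from two-sided bounds on the MR alone. In Example 1, the matrix $R=I-\frac12(Y_f^\top\omega^\top+\omega Y_f)$ has eigenvalues $1/2$ and $3/2$. It satisfies $\dot R=\dot\varphi(S-\omega\omega^\top)\preceq S$, so it also arises by discounting stored information. Yet $\frac d{dt}\xi^\top R\xi\le-\dot\varphi\|\xi\|^2$ along $\dot\xi=-R^{-1}S\xi$, which gives $\xi\to0$ for every $\alpha\in(0,1]$.

### C. The Discrete-Time Law

SIFt-RLS [5], which reduces to the law of [3] for scalar measurements, first truncates small singular values of the regressor. For bounded data, this leaves matrices $\phi_i$ of full row rank whose singular values lie in a fixed compact subset of $(0,\infty)$. Steps with an empty regressor are skipped. With $R_0\succ0$ and $\mu\in(0,1)$, its noise-free error $\xi_i$ satisfies

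$$\begin{gathered}R_i^\parallel=R_i\phi_i^\top(\phi_iR_i\phi_i^\top)^{-1}\phi_iR_i,\qquad\bar R_i=R_i-(1-\mu)R_i^\parallel,\\R_{i+1}=\bar R_i+\phi_i^\top\phi_i,\qquad\xi_{i+1}=R_{i+1}^{-1}\bar R_i\xi_i.\end{gathered}\tag{14}$$

By [5, Thm. 3], $\underline yI\preceq R_i\preceq\overline yI$ for some positive constants. Let $\Pi_i$ be the orthogonal projector onto the row space of $\phi_i$.

**Theorem 2.** For bounded regressors and any $h\in(0,1)$, every solution of (14) is asymptotic to a solution of the relaxed Kaczmarz iteration $\eta_{i+1}=(I-h\Pi_i)\eta_i$, and conversely. In particular, SIFt-RLS converges from every initial error if and only if that iteration does. This property depends only on the row spaces, and not on $\mu$ or $R_0$.

*Proof.* Call a sequence $w$ hidden if $v_i=w_i-w_{i+1}\in\operatorname{range}\Pi_i$ and both $v_i$ and $\Pi_iw_i$ are square summable. It suffices to establish analogues of (12) and (13). Write $\|z\|_R^2=z^\top Rz$.

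For $w$ hidden and $z=\xi-w$, we have $R_{i+1}z_{i+1}=\bar R_i(z_i+v_i)-\phi_i^\top\phi_iw_{i+1}$. Taking the inner product with $z_{i+1}$ and applying the Cauchy–Schwarz inequality gives

$$\|z_{i+1}\|^2_{R_{i+1}}\le\|z_i+v_i\|^2_{\bar R_i}+\|\phi_iw_{i+1}\|^2.$$

Now $\bar R_i=(R_i-R_i^\parallel)+\mu R_i^\parallel$, and the first summand is positive semidefinite and annihilates $v_i$. Young's inequality, applied to the second summand, yields

$$\|z_{i+1}\|^2_{R_{i+1}}\le\|z_i\|^2_{R_i}+\frac{\mu\overline y}{1-\mu}\|v_i\|^2+\|\phi_iw_{i+1}\|^2.$$

The last two terms are summable, so this replaces (12).

For an adjoint solution $w_{i+1}=R_{i+1}\bar R_i^{-1}w_i$, put $q_i=\phi_i\bar R_i^{-1}w_i$. Then $w_{i+1}-w_i=\phi_i^\top q_i$. The identity $\bar R_i^{-1}=R_i^{-1}+\frac{1-\mu}\mu\phi_i^\top(\phi_iR_i\phi_i^\top)^{-1}\phi_i$ gives

$$\|w_{i+1}\|^2_{R_{i+1}^{-1}}-\|w_i\|^2_{R_i^{-1}}\ge\|q_i\|^2+\frac{1-\mu}{\mu\overline y}\|\Pi_iw_i\|^2.$$

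Thus every nonzero bounded adjoint solution is hidden and does not tend to zero. The closure and dimension arguments of Theorem 1 now identify solutions of (14) with hidden sequences, modulo vanishing sequences.

Finally, the Kaczmarz iteration is the case $R_0=I$, $\mu=1-h$, $\phi_i^\top\phi_i=h\Pi_i$ of (14), and it has the same hidden sequences. ∎

### D. The Limiting Spectrum of the Memory Regressor

From here on, the memory uses (4). Let $y_-=\liminf_{t\to\infty}\lambda_{\min}(\mathcal Y)$ and $y_+=\limsup_{t\to\infty}\lambda_{\max}(\mathcal Y)$.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $Y_f$ be GE.

(i) The limits satisfy $a\le y_-\le y_+\le b$. If $a=b$, then $\mathcal Y(t)\to aI$.

(ii) Suppose also that $0<\underline\nu\le\operatorname{tr}S\le\overline\nu$ and $\beta=B(\lambda_{\min}(\mathcal Y),\lambda_{\max}(\mathcal Y))$, where $B$ is continuous and nondecreasing in each argument on $(0,\infty)^2$. Then

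$$\underline\nu\le y_-B(y_-,y_+)\le y_+B(y_-,y_+)\le\overline\nu.$$

Hence $y_+/y_-\le\overline\nu/\underline\nu$. For constant power, $\mathcal Y$ converges to a multiple of $I$.

*Proof.* By Lemma 2, $0<y_-\le y_+<\infty$. Fix $\varepsilon>0$ and put $c^2=b(y_++\varepsilon)$. For large $t$, (4) and (6) give $W\succeq c^{-2}I$. Since $\Psi_c\to0$, Lemma 1 yields $\limsup\lambda_{\max}(Z_c)\le0$, that is, $y_+\le c$. Letting $\varepsilon\to0$ gives $y_+\le b$. The choice $c^2=a(y_--\varepsilon)$ similarly gives $y_-\ge a$.

For (ii), suppose $y_+B(y_-,y_+)>\overline\nu$. Choose $c<y_+$ and $\ell<y_-$ with $cB(\ell,c)>\overline\nu$, and choose $T$ so that $\lambda_{\min}(\mathcal Y)\ge\ell$ on $[T,\infty)$. On this interval, $\operatorname{tr}S\le c\beta$ whenever $\lambda_{\max}(\mathcal Y)\ge c$.

The upper bound of Lemma 2, applied from the start of an excursion above $c$, shows that no such excursion can begin on $[T,\infty)$. Since $y_+>c$, we must have $\lambda_{\max}(\mathcal Y)>c$ throughout that interval. The proof of (i), with $c$ in place of $b$, then gives $y_+\le c$, a contradiction.

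If $y_-B(y_-,y_+)<\underline\nu$, choose $c>y_-$ and $\ell>y_+$ with $cB(c,\ell)<\underline\nu$. For large $t$, $\operatorname{tr}S\ge c\beta$ whenever $\lambda_{\min}(\mathcal Y)\le c$. The same argument with the lower bounds gives the contradiction $y_-\ge c$. ∎

## IV. Support Recovery Analysis

Write $\|\cdot\|_{\rm a}$ for the essential upper limit of the norm as $t\to\infty$, and let $\overline{\mathcal E}=\|\mathcal E\|_{\rm a}$. Under GE, Theorem 1 gives $\overline{\mathcal E}=0$ if $\bar\epsilon=0$, even after a parameter change.

**Remark 3.** Under PE, say $\int_t^{t+T}S\succeq\gamma I$ for all $t\ge t_1$, one has $\overline{\mathcal E}=O(\bar\epsilon)$ by the usual argument. Along (8), $\xi^\top\mathcal Y\xi$ drops by at least $J^2=\int_t^{t+T}\|Y_f\xi\|^2$ over a window. Bounding the variation of $\xi$ on the window gives $\sqrt\gamma\|\xi(t)\|\le(1+\overline y_f^2T/\underline y)J$. Thus (8) is uniformly exponentially stable, $Y_f$ is GE, and the bound follows from (7).

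**Theorem 4.** Consider a complete solution of (1)–(4) with $x(t)\in\mathbb X$ and with $e,\hat\theta$ bounded. Suppose that, along it, Assumptions 1 and 2 hold and $Y_f$ is GE. Let $\kappa=b/a$. In the setting of Theorem 3(ii), one may instead take $\kappa=\overline\nu/\underline\nu$. Assume

$$s(\kappa-1)^2<4\kappa.\tag{15}$$

There are constants $k^*$ and $C$, depending only on $a,b,\kappa,s,\beta_{\max},\overline Y,K,\Gamma$, such that if $k_\theta\ge k^*$ and

$$C(\overline{\mathcal E}+\bar\epsilon)\le\lambda\le\frac a{2\sqrt s}\min\{\theta_{\min},\,r_\theta-\|\theta\|\},\tag{16}$$

then $\operatorname{sgn}\hat\theta(t)=\operatorname{sgn}\theta$ for all sufficiently large $t$. In particular, the inactive estimates become exactly zero in finite time. Moreover, $\|\tilde\theta\|_{\rm a}\le3\lambda\sqrt s/(2a)$.

*Proof.* Let $\mathcal I$ be the support of $\theta$. Define $h(t)$ by $h_{\mathcal I}=(\mathcal Y_{\mathcal I\mathcal I})^{-1}\operatorname{sgn}\theta_{\mathcal I}$ and $h_{\mathcal I^c}=0$. Put $\zeta=\mathcal Yh$, so that $\zeta_{\mathcal I}=\operatorname{sgn}\theta_{\mathcal I}$.

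Let $m$ and $M$ be the extreme eigenvalues of $\mathcal Y(t)$. From $(\mathcal Y-mI)(MI-\mathcal Y)\succeq0$ and $h^\top\zeta\le\sqrt s\|h\|$,

$$\|\zeta\|^2\le(m+M)\sqrt s\,\|h\|-mM\|h\|^2\le\frac{s(m+M)^2}{4mM}.$$

Subtracting $\|\zeta_{\mathcal I}\|^2=s$ and applying Theorem 3 gives

$$\|\zeta_{\mathcal I^c}\|_{\rm a}\le\rho:=\frac{\sqrt s\,(\kappa-1)}{2\sqrt\kappa}<1.\tag{17}$$

Theorem 3 also gives $\|h\|_{\rm a}\le\sqrt s/a$. Since $\mathcal YS\mathcal Y\preceq\operatorname{tr}(S\mathcal Y)\mathcal Y$, we have $-\beta_{\max}\mathcal Y\preceq\dot{\mathcal Y}\preceq b\beta_{\max}I$. Hence $\|\dot h\|_{\rm a}\le b\beta_{\max}\sqrt s/a^2$.

Let $\theta^\circ=\theta-\lambda h$. By (16) and (17), $\|\theta^\circ\|\le r_\theta$ and $\zeta\in\operatorname{SGN}(\theta^\circ)$ for large $t$. Put $\delta=\hat\theta-\theta^\circ$. For a selection $\sigma\in\operatorname{SGN}(\hat\theta)$, (2) becomes

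$$\Gamma^{-1}\dot\delta=k_\theta\big[-\mathcal Y\delta-\lambda(\sigma-\zeta)+q\big]+\Gamma^{-1}\big(\operatorname{Proj}(\hat\theta,\psi)-\psi\big),\tag{18}$$

where $q=\mathcal E+(Y^\top e+\lambda\Gamma^{-1}\dot h)/k_\theta$. Monotonicity of $\operatorname{SGN}$ gives $\delta^\top(\sigma-\zeta)\ge0$. Together with the projection inequality, this yields, for almost all large $t$,

$$\frac d{dt}\tfrac12\delta^\top\Gamma^{-1}\delta\le-k_\theta\|\delta\|\big(\lambda_{\min}(\mathcal Y)\|\delta\|-\|q\|\big).$$

Let $N=\|q\|_{\rm a}<\infty$ and $\chi=(\lambda_{\max}(\Gamma)/\lambda_{\min}(\Gamma))^{1/2}$. The last inequality, the identity $\tilde\theta=\lambda h-\delta$, and (1) give

$$\|\delta\|_{\rm a}\le\frac{\chi N}a,\qquad\|\tilde\theta\|_{\rm a}\le\frac{\lambda\sqrt s+\chi N}a,\qquad\|e\|_{\rm a}\le\frac{\overline Y\|\tilde\theta\|_{\rm a}+\bar\epsilon}{\lambda_{\min}(K)}.\tag{19}$$

Substitution into the definition of $q$ gives $N\le\overline{\mathcal E}+C_1(\lambda+N+\bar\epsilon)/k_\theta$, where $C_1$ depends only on the listed constants. Set $C_2=1+\chi b/a$. For $k_\theta\ge2C_1$,

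$$\|q-\mathcal Y\delta\|_{\rm a}\le C_2N\le C_2\big(2\overline{\mathcal E}+\bar\epsilon+2C_1\lambda/k_\theta\big).\tag{20}$$

Choose $k^*=8C_1C_2/(1-\rho)$ and $C=8C_2/(1-\rho)$. Then $\chi N\le C_2N\le(1-\rho)\lambda/2$, and (19) gives the stated error bound. By (16), the active estimates eventually have the correct signs and the projection is inactive.

For $j\notin\mathcal I$, (18) now reads

$$\dot{\hat\theta}_j=k_\theta\Gamma_{jj}\big[\lambda\zeta_j+(q-\mathcal Y\delta)_j-\lambda\sigma_j\big].\tag{21}$$

By (17) and (20), $\frac d{dt}|\hat\theta_j|\le-k_\theta\Gamma_{jj}(1-\rho)\lambda/4$ at almost all large times at which $\hat\theta_j\ne0$. Thus $\hat\theta_j$ reaches zero in finite time and stays there. ∎

**Remark 4.** The rate $\beta=\operatorname{tr}S/c$ gives $\kappa=1$, so (15) then holds for every sparsity level. The correlations of the dictionary can affect the recovery time and $\overline{\mathcal E}$, but no irrepresentable condition is imposed on them.

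## V. Sharpness and Comparison

### A. Sharpness of the Threshold

**Theorem 5.** Let $0<a<b$ and $s(b-a)^2>4ab$. Fix a constant rate $\beta>0$, a window $\Delta_t>0$, and $r_\theta>\sqrt s$. There are an exactly parameterized plant with $p=s+1$ and $\theta=(1,\dots,1,0)^\top$, and a smooth periodic reference, with the following properties when $K=kI\succ0$ and $e(t_0)=0$.

(i) The regressor is PE and satisfies (6).

(ii) For each diagonal $\Gamma\succ0$ and all sufficiently large $k_\theta$, no $\lambda>0$ obeying the upper bound in (16) yields $\operatorname{sgn}\hat\theta(t)=\operatorname{sgn}\theta$ for all large $t$.

*Proof.* We construct an unfavorable matrix, make it attract the MR, and realize the resulting regressor in closed loop.

Choose $a<m<M<b$ with $s(M-m)^2>4mM$. On the plane with orthonormal basis $\theta/\sqrt s$ and $(0,\dots,0,1)^\top$, let

$$R=\frac1{m+M}\begin{bmatrix}2mM&\sqrt{mM}(M-m)\\ \sqrt{mM}(M-m)&m^2+M^2\end{bmatrix},$$

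and let $R=mI$ on the orthogonal complement. The eigenvalues of $R$ are $m$ and $M$. For $\mathcal Y=R$, the vector $\zeta$ in the preceding proof has $\zeta_p=\sqrt s(M-m)/(2\sqrt{mM})>1$. Choose $\rho'\in(0,1)$ and an open neighborhood $\mathcal O$ of $R$ on which $\zeta_p\ge1+\rho'$.

Let $(y_i,v_i)$ be orthonormal eigenpairs of $R$, and choose a period $T$ with $\Delta_t/T$ irrational. Let $Y^0$ be the $T$-periodic row regressor that takes the values $\sqrt{\beta y_i}\,v_i^\top$ successively, for equal times. Under $Y^0$, the matrix $X=R^{-1/2}\mathcal YR^{-1/2}$ satisfies

$$\dot X=\beta v_iv_i^\top-\beta\frac{Xv_iv_i^\top X}{v_i^\top Xv_i}$$

during the $i$th phase. This is (3)–(4) with a PE regressor and power-to-rate ratio one. Theorem 3 gives $X\to I$, and Lemma 2 shows that $\|X-I\|$ is nonincreasing.

By Dini's theorem, the convergence is uniform over initial values in $\mathcal K=\{\mathcal Y:aI/2\preceq\mathcal Y\preceq2bI\}$. Hence, for some integer $j$, all solutions starting in $\mathcal K$ at time zero lie in a compact subset of $\mathcal O$ throughout $[jT,(j+1)T]$.

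By Gronwall's inequality, they also lie in $\mathcal O$ on this interval for every $T$-periodic row regressor $Y^1$ that takes values in the shell $\beta a<\|Y^1\|^2<\beta b$ and is sufficiently close to $Y^0$ in $L^1(0,T)$. The shell is open and connected because $p\ge2$. We may therefore replace the jumps of $Y^0$ by short continuous transitions and approximate uniformly, obtaining such a $Y^1$ that is a PE trigonometric polynomial. Under $Y^1$, every positive definite solution eventually stays in $\mathcal K$ by Theorem 3. By periodicity, it eventually stays in $\mathcal O$.

Since $\Delta_t/T$ is irrational, window integration annihilates no harmonic of period $T$. There is thus a trigonometric polynomial $r$ with $\int_{t-\Delta_t}^tr^\top=Y^1(t)$. Take the plant

$$\dot x_i=u_i\quad(i\le p),\qquad\dot x_{p+1}=\sum_{i=1}^p\theta_ix_i+u_{p+1},$$

with $x_d=(r^\top,0)^\top$ and $t_1=t_0+\Delta_t+T$. The first $p$ tracking errors vanish identically. The only nonzero row of $Y_f$ is therefore $Y^1$, independently of the gains. This proves (i).

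Suppose the signs are eventually correct. Then $\delta^\top(\sigma-\zeta)=0$ for large $t$, because $\sigma_{\mathcal I}=\zeta_{\mathcal I}$ and $\delta_p=0$. The derivation of (19) and (20) remains valid, with $\overline{\mathcal E}=\bar\epsilon=0$. For $k_\theta\ge4C_1C_2/\rho'$, it gives $C_2N\le\rho'\lambda/2$, and the projection is eventually inactive. Equation (21) then yields $\dot{\hat\theta}_p\ge k_\theta\Gamma_{pp}\rho'\lambda/4$ for almost all large $t$. This contradicts $\hat\theta_p\equiv0$. ∎

### B. Discussion

*Comparison with uniform forgetting.* Consider exact data, $\theta=(1,0)^\top$, a constant rate, and a constant regressor with $S=\begin{bmatrix}1&2\\2&5\end{bmatrix}$. Uniform forgetting gives $\mathcal Y\to S/\beta$ and $\zeta_2\to2$. The last argument in the proof of Theorem 5 then rules out sign recovery for small $\lambda$ and large $k_\theta$. Directional forgetting gives $\mathcal Y\to(6/\beta)I$, and Theorem 4 guarantees recovery in the same regime.

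*Speed of recovery.* Taking $w\equiv\xi(t_1)$ in (12) gives

$$\underline y\,\|\xi(t)-\xi(t_1)\|^2\le\xi^\top(t_1)\Big(\int_{t_1}^tS\Big)\xi(t_1).$$

A stored error is therefore corrected only after enough new excitation has accumulated along its direction.

*The simulation in [1].* Its two constant columns give $\operatorname{tr}S\ge2\Delta_t^2=0.125$, so $a=0.025$. The reported value $\lambda_{\min}(\mathcal Y(250))=1.18\times10^{-3}$ exceeds $\underline y_1=10^{-4}$, so Remark 1 applies from that time. Lemma 2 predicts that $\lambda_{\min}$ cannot decrease while it is below $a$, in agreement with the reported rise to $1.76\times10^{-3}$. These values also show that the run ends well before the asymptotic regime of Theorem 3.

## VI. Conclusion

For the laws and hypotheses considered here, directional forgetting eliminates all stored errors on exactly those regressors for which the gradient estimator converges. On those regressors, the trace-normalized law produces an MR whose limiting condition number is at most $b/a$. At large learning gain, with a suitable sparsity weight and small errors, this yields finite-time support recovery below the sharp threshold $s(b-a)^2=4ab$.

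Three limitations remain. The results for the trace-normalized law require (6). The recovery theorem requires GE, so it does not cover excitation confined to a proper subspace, although Theorem 1 does. The case of equality in the threshold is not settled.
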